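# Stochastic DCA with a Replay Buffer and the Optimal Trade-off between Storage and Data Passes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many passes over the data are needed to solve a large-sum Difference-of-Convex-functions (DC) program when only $B$ of its $N$ components can be held in memory. Variance-reduced DC Algorithms (DCA) reach the optimal complexity $\mathcal O(N+N^{1/2}/\epsilon^2)$, but they rely on random access to the whole data set. We propose DCA-Replay, which reads the data in shuffled order and corrects the resulting bias with a few stored components. It finds an $\epsilon$-critical point after reading $\mathcal O(N+N^{2/3}B^{-1/6}/\epsilon^2)$ components. We then prove that, for every $B$ up to a constant fraction of $N$, no dimension-free guarantee is better by more than a factor $\mathcal O(\log^3N)$. This holds even for randomized algorithms that choose the order of the data, store any number of vectors, and query the stored components adaptively and repeatedly. Storage therefore pays off through its sixth root, and the optimal rate of variance reduction requires a buffer of nearly linear size.

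**Keywords:** DC programming, DCA, variance reduction, sampling without replacement, replay buffer, lower complexity bound

## 1. Introduction

This paper studies the large-sum DC program

$$(P)\qquad \min\Big\{F(x)=G(x)-H(x)+r_1(x)-r_2(x):x\in\mathbb R^n\Big\},\qquad H=\frac1N\sum_{i=1}^Nh_i .$$

The functions $G,r_1,r_2$ are convex, lower semicontinuous and known to the algorithm. Each $h_i$ is convex, has an $L$-Lipschitz gradient, and represents one data point. Every average of smooth nonconvex losses with a DC regularizer can be written in this form.

When the data do not fit in memory, they are read in passes. A component that has been read and dropped is unavailable until the next pass. The relevant resources are then the number of passes and the number $B$ of components held at one time. We ask how much variance reduction is possible with these resources.

**Related works and our motivation.** Le Thi et al. (2022) combined DCA (Pham Dinh and Le Thi, 1997) with SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014). They lowered the coefficient of $\epsilon^{-2}$ in the gradient complexity from $N$ to $N^{2/3}$ and $N^{3/4}$, respectively. They also compared sampling with and without replacement, and identified storage as the bottleneck of DCA-SAGA. As a remedy they suggested the SARAH estimator (Nguyen et al., 2017), which needs no table of gradients.

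With the related PAGE estimator (Li et al., 2021), Nguyen et al. (2025) obtained the coefficient $N^{1/2}$, which is optimal (Fang et al., 2018; Peng et al., 2026). This does not settle the storage question. All these methods draw a new independent minibatch at each iteration, so every component must remain accessible at all times.

For nonconvex sums read in shuffled order, the variance-reduced methods of Malinovsky et al. (2023) and Medyakov et al. (2026) have complexity $\mathcal O(N/\epsilon^2)$. Huang et al. (2021) pointed out the analogous gap between shuffling and independent sampling for convex problems. A natural response is to keep some samples and reuse them, as in minibatch-prox (Wang et al., 2017) and data echoing (Agarwal et al., 2020). Our aim is to find out exactly what such reuse can achieve.

**Paper's contribution.** Let $\Delta$ bound the initial optimality gap, and take $r_2=0$ for simplicity. We show that the optimal dimension-free number of passes is

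$$\widetilde\Theta\left(1+\frac{L\Delta}{N^{1/3}B^{1/6}\,\epsilon^2}\right)\qquad\text{for }1\le B\le c_0N,$$

where $c_0$ is an absolute constant and the tilde hides a factor $\log^3N$.

The upper bound (Theorem 2) is attained by a new scheme, DCA-Replay. It has no logarithmic factor and holds for all $B\le N$. The scheme solves $\mathcal O(1/\epsilon^2)$ convex subproblems, as the standard DCA does, and keeps $\mathcal O(\log N)$ vectors besides its buffer.

The lower bound (Theorem 5) is the main result. It applies to all randomized algorithms and does not charge for computation on the buffer. The hard objective forces the iterate to record which components have been used. It then places the next descent direction in those very components, at a moment when all but $B$ of them have been dropped.

**Comparison with related works.** For $B=N$, DCA-Replay has the complexity of DCA-PAGE. For any $B$ that grows with $N$, it improves on the $N^{2/3}$ bound of DCA-SVRG without random access. Lower bounds such as that of Safran and Shamir (2020) concern a prescribed shuffling iteration. The bound of Peng et al. (2026) counts oracle calls and does not limit storage. Marsden et al. (2022) limit the working memory in bits for a single convex function, which is a different resource.

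Several ingredients come from earlier work.

- Nested gradient differences are due to Zhou et al. (2020). A binary tree version appears in Asi et al. (2021).
- Gated chains and random rotations follow Woodworth and Srebro (2016) and Carmon et al. (2020).
- Hiding a weak common direction in all components is the idea of Peng et al. (2026).
- A tube that runs against the surrounding flow goes back to Hirsch et al. (1989).
- Identifying the samples an algorithm has used is the principle of fingerprinting attacks (Hardt and Ullman, 2014; Steinke and Ullman, 2015).

The difficulty here is that the attack must be carried out by one fixed smooth function. This function must have no unintended critical points and must withstand repeated queries.

## 2. Background

We write $[N]=\{1,\dots,N\}$, $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The orthogonal projection onto a subspace $W$ is $P_W$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We assume that $\operatorname{dom}r_1\subset\operatorname{dom}\partial r_2$ and that the initial point $x^0$ satisfies $F(x^0)-\inf F\le\Delta$. A point $x$ is $\epsilon$-critical if

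$$\operatorname{crit}(x):=\operatorname{dist}\big(\partial(G+r_1)(x),\partial(H+r_2)(x)\big)\le\epsilon,$$

and it is critical if the two subdifferentials meet.

Given an estimate $v^t$ of $\nabla H(x^t)$, a stochastic DCA step is

$$y^t\in\partial r_2(x^t),\qquad x^{t+1}\in\arg\min_x\{G(x)+r_1(x)-\langle v^t+y^t,x\rangle\}.\tag{1}$$

We assume that these subproblems are solvable and that both selections follow fixed rules. Let $\rho>0$ be the sum of the strong convexity moduli of $G+r_1$, $H$ and $r_2$. Adding the three subgradient inequalities gives (Le Thi et al., 2022, Eq. 11)

$$F(x^{t+1})\le F(x^t)+\langle v^t-\nabla H(x^t),x^{t+1}-x^t\rangle-\frac\rho2\|x^{t+1}-x^t\|^2.\tag{2}$$

An oracle call $(i,x)$ returns $h_i(x)$ and $\nabla h_i(x)$.

**Definition 1** *In a finite sequence of oracle calls, an index is open at time $t$ if it is called at some time $\le t$ and at some time $\ge t$. A pass with buffer $B$ is a finite sequence of calls in which at most $B$ indexes are open at any time.*

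A method that loads each component at most once per pass, and holds at most $B$ components, produces such passes. If it also carries its buffer from one pass to the next, the definition applies with $2B$. The order of the indexes and the storage of past answers are unrestricted.

## 3. Stochastic DCA with a Replay Buffer

In the middle of a shuffled pass, the next components are a uniform sample of the unread data only. DCA-Replay estimates the contribution of the data already read from a few stored components. It arranges its gradient differences in a binary tree, so that short steps need little or no correction.

Let $1\le B\le N$ and

$$k=N^{1/3}B^{1/6},\qquad\kappa=\max\{1,L/\rho\}.$$

Let $M=2^J$ be the largest power of two with $65\kappa M\le k$, and let $M=1$ if there is none. In both cases $M\ge k/(130\kappa)$. For $1\le t<M$, let $2^{j(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{j(t)}$. Define

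$$b_j=\big\lceil1400\,\kappa^22^{(3j+J)/2}\big\rceil,\qquad p_t=\sum_{1\le s<t}b_{j(s)},\qquad q_j=\big\lfloor(p_M/N)^2b_j\big\rfloor .$$

Exactly $2^{J-j-1}$ values of $t$ have $j(t)=j$. Hence, when $M>1$,

$$p_M\le1400\kappa^22^{3J/2}\sum_{j<J}2^{j/2}<(65\kappa M)^2\le k^2\le N,\qquad\sum_tq_{j(t)}\le\frac{p_M^3}{N^2}<B.\tag{3}$$

**Algorithm 1** DCA-Replay

**Initialization:** $x^0\in\operatorname{dom}r_1$.

**repeat**

1. Use one pass to compute $v^0=\nabla H(x^0)$, and obtain $x^1$ from (1).
2. For $2\le t<M$, draw a list $I_t$ of $q_{j(t)}$ independent uniform positions in $[p_t]$. Let $I_1$ be empty.
3. Start a second pass in an independent, uniformly random order $i_1,\dots,i_N$. When a position $l$ belonging to one of the lists is reached, keep $h_{i_l}$ in the buffer.
4. For $t=1,\dots,M-1$, read the next $b_{j(t)}$ components. With $D_i=\nabla h_i(x^t)-\nabla h_i(x^{t^-})$, set
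$$v^t=v^{t^-}+\Big(1-\frac{p_t}N\Big)\operatorname*{avg}_{p_t<l\le p_{t+1}}D_{i_l}+\frac{p_t}N\operatorname*{avg}_{l\in I_t}D_{i_l},$$
where an empty average is zero. Obtain $x^{t+1}$ from (1).
5. Empty the buffer and start the next epoch from $x^M$.

**until** Stopping criterion.

By (3), at most $B-1$ components are stored besides the one being read. Only $\mathcal O(J+1)$ earlier pairs $(x^t,v^t)$ are needed at any time. In the next theorem, the iterates of successive epochs are numbered consecutively.

**Theorem 2** *DCA-Replay has the following properties.*

1. *The values of $F$ at the ends of the epochs converge almost surely, and $\sum_t\mathbb E\|x^{t+1}-x^t\|^2\le4\Delta/\rho$.*
2. *If $\{y^t\}$ is bounded almost surely, then almost surely every limit point of $\{x^t\}$ is critical.*
3. *Let $r_2$ be $L_{r_2}$-smooth and $K=\lceil4(2L+L_{r_2})^2\Delta/(\rho\epsilon^2)\rceil$. A uniformly chosen point $\hat x$ among $x^1,\dots,x^K$ satisfies $\mathbb E\operatorname{crit}(\hat x)\le\epsilon$. It is obtained with $K$ convex subproblems and at most*
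$$2+\frac{260\,\kappa K}{N^{1/3}B^{1/6}}$$
*passes with buffer $B$, each using $\mathcal O(N)$ gradient evaluations.*

The proof rests on the following estimate for $e^t=v^t-\nabla H(x^t)$, which is proved in the appendix.

**Lemma 3** *Within an epoch, conditionally on the previous epochs, for every $1\le M'\le M$,*

$$\sum_{t<M'}\mathbb E\|e^t\|^2\le\Big(\frac L{4\kappa}\Big)^2\sum_{t<M'}\mathbb E\|x^{t+1}-x^t\|^2 .$$

**Proof** [Proof of Theorem 2] 1. Sum (2) over an epoch. The Cauchy–Schwarz inequality, Lemma 3 and $L/\kappa\le\rho$ give, conditionally on the previous epochs,

$$\mathbb EF(x^M)\le F(x^0)-\frac\rho4\sum_{t<M}\mathbb E\|x^{t+1}-x^t\|^2 .$$

The values at the ends of the epochs thus form a supermartingale that is bounded below, so they converge. Telescoping gives the stated bound.

2\. By item 1 and Lemma 3, $e^t\to0$ and $x^{t+1}-x^t\to0$ almost surely. Take a subsequence along which $x^t\to x^*$ and $y^t\to y^*$. We have $v^t+y^t\in\partial(G+r_1)(x^{t+1})$, and subdifferentials have closed graphs. Hence $y^*\in\partial r_2(x^*)$ and $\nabla H(x^*)+y^*\in\partial(G+r_1)(x^*)$.

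3\. The same inclusion gives $\operatorname{crit}(x^{t+1})\le\|e^t\|+(L+L_{r_2})\|x^{t+1}-x^t\|$. Lemma 3 and item 1 then yield

$$\sum_{t<K}\mathbb E\operatorname{crit}(x^{t+1})^2\le(2L+L_{r_2})^2\frac{4\Delta}\rho\le K\epsilon^2 .$$

The number of passes is at most $2\lceil K/M\rceil$. An epoch evaluates at most $N+2p_M+2B\le5N$ gradients. ■

**Remark 4** *Let $\bar L=L+L_{r_2}$. Adding $\frac{\bar L}2\|\cdot\|^2$ to both $r_1$ and $r_2$ changes neither $F$ nor $\operatorname{crit}$. It gives $\kappa=1$ and $K=\mathcal O(1+\bar L\Delta/\epsilon^2)$. Whatever the original value of $\rho$, the number of components read is then $\mathcal O(N+N^{2/3}B^{-1/6}\bar L\Delta/\epsilon^2)$.*

## 4. A Matching Lower Bound for All Algorithms

**Theorem 5** *There are absolute constants $c_0,c>0$ with the following property. Let $L,\Delta,\epsilon>0$, and let $N,B,Q,R$ be positive integers with*

$$B\le c_0N,\qquad R\le\frac{c\,L\Delta}{N^{1/3}B^{1/6}\,\epsilon^2\log^3N}.$$

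*Let $n$ be sufficiently large. Consider any randomized algorithm that makes at most $Q$ oracle calls, arranged in at most $R$ passes with buffer $B$. There is an instance of $(P)$ on $\mathbb R^n$ with*

$$G=\tfrac L4\|\cdot\|^2,\qquad r_1=r_2=0,\qquad F(0)-\inf F\le\Delta,$$

*on which the output $\hat x$ satisfies $\operatorname{crit}(\hat x)=\|\nabla F(\hat x)\|\ge2\epsilon$ with probability at least $3/4$.*

The number $Q$ is arbitrary and affects only the dimension.

The instance is a chain of $R$ stages, each of which takes a full pass. A stage works in three steps.

1. The algorithm must find a vector aligned with a hidden direction. Any such vector mixes contributions from at least a constant times $k^2$ components.
2. The algorithm must carry this vector along a tube that raises it to a high tensor power. At the end of the tube, a smooth function can read off the set $T$ of components that were mixed.
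3. The exit direction is cut into $36B$ shares. These are specific to $T$ and are held by members of $T$ only.

The first step costs a factor $k$ in smoothness, and the third costs a factor $N\sqrt B/k^2$. The two are equal for $k=N^{1/3}B^{1/6}$.

In this section and in the proofs of its lemmas, $C$ and the constants in $\mathcal O(\cdot)$ are absolute. Second derivatives are understood almost everywhere. We fix two $C^\infty$ functions on $\mathbb R$:

- a step $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\psi'>0$ on $(0,1)$;
- an odd function $\tau$ with $0\le\tau'\le1$, equal to the identity on $[-2,2]$ and constant on $[3,\infty)$.

For a vector $x$, we put $\tau(x)=\tau(\|x\|)x/\|x\|$. This map is the identity for $\|x\|\le2$. It satisfies $\|\tau(x)\|\le3$, $\|D\tau\|\le1$, $\|D^2\tau\|\le C$ and $D\tau(x)g\in\operatorname{span}\{x,g\}$.

### 4.1 The Hidden Direction

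Let $a\in[1,2]$ solve $a^2=a+k^2/N$. Choose a basis $g_1,\dots,g_N$ of $V=\mathbb R^N$ with

$$\langle g_i,g_j\rangle=a+k^2\mathbf 1_{i=j},$$

and put $u=(aN)^{-1}\sum_ig_i$. Then $\langle u,g_i\rangle=a$, $\|u\|=1$ and $\|g_i\|\le2k$. Writing $y=\sum_ic_i(y)g_i$, we have

$$\langle u,y\rangle=a\sum_ic_i(y),\qquad\langle g_i-u,y\rangle=k^2c_i(y),\qquad k^2\sum_ic_i(y)^2\le\|y\|^2.\tag{4}$$

For $S\subset[N]$, let $V_S=\operatorname{span}\{g_i:i\in S\}$. This is what the components in $S$ will reveal. We need to test the value of $\langle u,y\rangle$, but the gradient of such a test would disclose $u$. The next lemma provides a substitute whose gradient discloses nothing.

**Lemma 6** *There is a $1$-smooth function $\beta:V\to[0,1]$ with $\|\nabla\beta\|\le2$ such that $u+\nabla\beta(w)\in V_S$ for all $S\subset[N]$ and $w\in V_S$.*

**Proof** Let $\phi_0(w)=\langle u,w\rangle+\frac12\|w\|^2$ and $\phi(w)=\max_{T\subset[N]}\phi_0(P_{V_T}w)$. The function $\phi$ is convex. With $v=w-P_{V_T}w$, we have

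$$\phi_0(P_{V_T}w)-\phi_0(w)=-\langle u,v\rangle-\tfrac12\|v\|^2\le\tfrac12 .$$

Taking $T=[N]$ for the lower bound, we get $\phi_0\le\phi\le\phi_0+\frac12$.

We claim that for $w\in V_S$ the maximum is attained at a subset of $S$. Given $T$, put

$$w'=\sum_{i\in S\cap T}c_i(w)g_i,\qquad t=\sum_{i\in S\setminus T}c_i(w),\qquad u_T=P_{V_T}u.$$

Since $P_{V_T}g_i=u_T$ for $i\notin T$, we have $P_{V_T}w=w'+tu_T$. Therefore

$$\phi_0(P_{V_T}w)=\phi_0(w')+t\langle u,w'\rangle+(t+t^2/2)\|u_T\|^2 .$$

If $t+t^2/2\le0$, replacing $T$ by $S\cap T$ does not decrease this value. Otherwise the value is at most $\phi_0(w')+t\langle u,w'\rangle+a(t+t^2/2)\le\phi_0(w)$, and $\phi_0(w)$ is the value at $T=S$. This proves the claim.

Thus $\phi$ has a subgradient in $V_S$ at each point of $V_S$. It follows that $\phi\ge\phi\circ P_{V_S}$, so $\operatorname{prox}_\phi$ maps $V_S$ into itself. Define

$$\beta(w)=2\min_v\big\{\phi(v)+\tfrac12\|w-v\|^2\big\}-\tfrac12\|w\|^2-\langle u,w\rangle+\tfrac12 .$$

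With $\phi_0$ in place of $\phi$ this expression is zero, so $0\le\beta\le1$. The map $u+\nabla\beta(w)=w-2\operatorname{prox}_\phi(w)$ is nonexpansive and preserves $V_S$. Finally, $\|\nabla\beta\|^2\le2\beta$ because $\beta$ is nonnegative and $1$-smooth. ■

### 4.2 The Tube

Let $m$ be the least integer with $3^{m/2}\ge48N^2$, so that $m=\mathcal O(\log N)$. Put

$$Z=\bigoplus_{j=0}^mV^{\otimes3^j},\qquad Z_S=\bigoplus_{j=0}^mV_S^{\otimes3^j},$$

and identify $V$ with the first summand of $Z$.

We define weights $\omega_0(s),\dots,\omega_m(s)$ as follows. For $s\in[j,j+1]$ with $0\le j<m$, let

$$\omega_j(s)=\cos\big(\tfrac\pi2\psi(s-j)\big),\qquad\omega_{j+1}(s)=\sin\big(\tfrac\pi2\psi(s-j)\big),$$

and let the other weights be zero. The weights are constant for $s\le0$ and for $s\ge m$. For a unit vector $y\in V$, set

$$\Gamma_s(y)=\sum_j\omega_j(s)\,y^{\otimes3^j},\qquad\sigma(s)=\sum_j\omega_j(s)^23^{j/2}.$$

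The map $\Gamma_s$ sends unit vectors to unit vectors and stretches small distances by about $\sigma(s)$. Note that $\sigma'$ and $\sigma''$ are $\mathcal O(\sigma)$.

**Lemma 7** *There is an absolute $\delta\in(0,1/16]$ such that, on the tube*

$$\mathcal T=\Big\{(s,z)\in\mathbb R\times Z:\min_{\|y\|=1}\|z-\Gamma_s(y)\|<\delta\Big\},$$

*the minimizer $y=y(s,z)$ is unique and smooth. With $d(s,z)=\|z-\Gamma_s(y)\|^2$, the following hold.*

1. *The first and second derivatives of $y$ are $\mathcal O(1/\sigma)$, and those of $d$ are $\mathcal O(1)$.*
2. *We have $\nabla_zd=2(z-\Gamma_s(y))$. For $g\in V$, the vector $\nabla_z\langle g,y\rangle$ is orthogonal to $\nabla_zd$ and has norm at least $\|g-\langle g,y\rangle y\|/(4\sigma)$.*
3. *If $z\in Z_S$ and $g\in V_S$, then $y\in V_S$, and both $\nabla_zd$ and $\nabla_z\langle g,y\rangle$ belong to $Z_S$.*

On $\mathcal T$, define

$$\ell=\sigma(s)\big(\langle u,y\rangle-\tfrac12\big),\qquad\Theta(d,\ell)=1-\psi\Big(\frac{4(d+\ell_-^4)}{\delta^2}-1\Big),\qquad\chi=\Theta(d,\ell).$$

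The function $\Theta$ has bounded derivatives up to order three on $\{d\ge0\}$, and it vanishes for $d\ge\delta^2/2$. Every term having $\Theta$ or $\partial_\ell\Theta$ as a factor is extended by zero outside $\mathcal T$. If $\chi>0$, then $\ell\ge-1/4$ and hence $\langle u,y\rangle\ge1/4$.

Let $\lambda:\mathbb R\to[0,m+5]$ be smooth and nondecreasing, with $\lambda',\lambda''=\mathcal O(1)$ and $\lambda(s)=s+2$ on $[-1,m+2]$. Consider

$$\Phi(s,z)=\tfrac12\operatorname{dist}(s,[0,m+1])^2+\tfrac12\|z\|^2-\langle u,\tau(z)\rangle+\gamma\lambda(s)(1-2\chi).$$

Descent on $\Phi$ pushes $s$ forward where $\chi=1$ and backward where $\chi=0$.

**Lemma 8** *There are absolute constants $\gamma\ge2$ and $c_*>0$ such that $\|\nabla\Phi(s,z)\|<c_*$ implies $s\ge m+1$ and $\chi\ge1/4$.*

Lemmas 7 and 8 are proved in the appendix.

### 4.3 The Hard Components

Let $\eta\in(0,1/8)$ be a small absolute constant, fixed in the proof of Lemma 9, and let $\mu=\eta/m$. On $\mathcal T$, define

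$$\tilde\ell=\ell+\mu\sum_j\omega_j(s)^2\beta\big(3^{j/2}y/\mu\big),\qquad\tilde\chi=\Theta(d,\tilde\ell),$$

$$\theta_i=\frac{\sigma(\langle g_i,y\rangle-\frac12)-\tilde\ell}k=\sigma k\,c_i(y)-\frac{\tilde\ell-\ell}k,\tag{5}$$

$$E_i=\ell-\tilde\ell+\frac ka\Big(\tau(\theta_i)-\frac1N\sum_{j=1}^N\tau(\theta_j)\Big).$$

Then $0\le\tilde\ell-\ell\le\mu$ and $\tilde\chi\ge\chi$. The average of the $E_i$ is $\ell-\tilde\ell$.

*Reading the set of used components.* Let $\varphi_i=\frac\pi2\psi(|\theta_i|/N-1)$. Define a unit vector $\Psi$, indexed by the subsets $T$ of $[N]$, by

$$\Psi_T=\prod_{i\in T}\sin\varphi_i\prod_{i\notin T}\cos\varphi_i .$$

*Sharing the exit direction.* Call $T$ large if $|T|\ge k^2/256$. Put $B'=36B$ and $b=\lfloor k^2/(256B')\rfloor$. Since $k^2/B=(N/B)^{2/3}$, we can choose $c_0$ so that $b\ge1$. In each large $T$, fix disjoint subsets $T_1,\dots,T_{B'}$ of size $b$.

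Let $Y$ be a Euclidean space with an orthonormal basis $\{e_{T,j}:T\text{ large},\ j\in[B']\}$. Define linear maps into $Y$ by

$$A_i\Psi=\frac N{b\sqrt{B'}}\sum_{(T,j):\,i\in T_j}\Psi_Te_{T,j},\qquad A\Psi=\frac1N\sum_iA_i\Psi=\frac1{\sqrt{B'}}\sum_{(T,j)}\Psi_Te_{T,j}.$$

They satisfy $\|A\|\le1$ and $\|A_i\|=\mathcal O(N\sqrt B/k^2)=\mathcal O(k)$.

*One stage.* The variable of a stage is $(s,z,w,t)\in\mathbb R\times Z\times Y\times\mathbb R$. With $q=\langle A\Psi,\tau(w)\rangle$, let

$$\begin{aligned}\Phi_i(s,z,w,t)={}&-\frac1a\langle g_i,\tau(z)\rangle+\gamma\lambda(s)\Big(1-2\tilde\chi-2\,\partial_\ell\Theta(d,\tilde\ell)\,E_i\Big)\\&-\eta\,\psi(s-m)\,\tilde\chi\,\Big(\langle A_i\Psi,\tau(w)\rangle+\eta\,\psi(4q-2)\,\tau(t)\Big).\end{aligned}\tag{6}$$

The average $\bar\Phi$ of these functions satisfies $|\bar\Phi|\le C_1m$ for an absolute constant $C_1$.

*The chain.* Let $\Omega=[0,m+1]\times\{0\}\times\{\|w\|\le1\}\times[0,1]$. For $x=(x_1,\dots,x_R)$ with $x_l=(s_l,z_l,w_l,t_l)$, and with $t_0=1$, define

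$$f_i(x)=\sum_{l=1}^R\Big[\tfrac12\operatorname{dist}(x_l,\Omega)^2+\psi(t_{l-1})\big(\Phi_i(x_l)-C_1m\big)\Big],\qquad f=\frac1N\sum_if_i .$$

The knowledge of an algorithm will be described by the subspaces

$$W(l,S,I)=\big\{x:\ z_l\in Z_S,\ w_l\in\operatorname{span}\{e_{T,j}:(T,j)\in I\},\ t_l=0,\ x_{l+1}=\dots=x_R=0\big\}.$$

Let $\mathcal W$ be the family of those for which $I$ contains at most $B$ pairs $(T,j)$ for each $T$. For $W=W(l,S,I)$, put

$$W^{(i)}=W\big(l,\ S\cup\{i\},\ I\cup\{(T,j):i\in T_j,\ T\subset S\cup\{i\}\}\big).$$

Tensor products of the $g_i$ form a basis of $Z$, so $Z_S\cap Z_{S'}=Z_{S\cap S'}$. Also $W(l,S,I)\subset W(l+1,\emptyset,\emptyset)$ for $l<R$. Hence $\mathcal W$ is closed under intersection, and $W\mapsto W^{(i)}$ preserves inclusions.

**Lemma 9** *For a suitable absolute $\eta$, the following hold.*

1. *Each $f_i$ is $\mathcal O(km^2)$-smooth, $\nabla f_i(x)-x$ is bounded, and $f(0)-\inf f\le2C_1mR$.*
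2. *If $t_R<1$, then $\|\nabla f(x)\|\ge\eta^3$.*
3. *If $x\in W\in\mathcal W$, then $\nabla f_i(x)\in W^{(i)}$ for every $i$.*

**Proof** 1. Call a function *regular* if its first derivatives are $\mathcal O(1)$ and its second derivatives are $\mathcal O(1/\mu)$, with constants independent of $\eta$. By Lemmas 6 and 7, $d$ and $\tilde\ell-\ell$ are regular.

For $\|g\|\le1$, a function $\sigma(s)(\langle g,y\rangle-\text{const})$ is regular wherever its value is $\mathcal O(1)$. This follows from Lemma 7 and $\sigma',\sigma''=\mathcal O(\sigma)$. By (4), it applies to $\ell$ and to $\sigma kc_i(y)$. Moreover, $\Theta(d,\cdot)$ is locally constant outside $[-1/4,0]$, and $\tau$ is locally constant outside $[-3,3]$. Thus $\tilde\chi$, $\partial_\ell\Theta(d,\tilde\ell)$, $\tau(\theta_i)$ and $E_i/k$ are bounded and regular.

For $s\ge m$, the factor $\sigma$ is constant. By (4) and (5), the vector-valued map $(\theta_i/N)_i$ is regular there, and so is $\varphi=(\varphi_i)_i$. As a function of $\varphi$, the vector $\Psi$ is a tensor product of unit vectors of $\mathbb R^2$. The vectors $\Psi$, $\partial_i\Psi$ and $\partial_i\partial_j\Psi$ with $i<j$ are orthonormal, and $\partial_i^2\Psi=-\Psi$. Hence $\|D_\varphi\Psi\|=1$ and $\|D_\varphi^2\Psi\|=\mathcal O(1)$, so $\Psi$ is regular for $s\ge m$.

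The product rule now shows that $\Phi_i$ and its gradient are $\mathcal O(km)$, and that its Hessian is $\mathcal O(km/\mu)$. The summands of $f_i$ with even $l$ involve disjoint variables, as do those with odd $l$. This gives the smoothness bound once $\eta$ is fixed. The other two claims follow from the compactness of $\Omega$, from $0\in\Omega$, and from $|\bar\Phi|\le C_1m$.

2\. Suppose that $t_R<1$ and $\|\nabla f(x)\|<\eta^3$. Let $l$ be the first index with $t_l<1$, so that $\psi(t_{l-1})=1$. We drop the index $l$ and examine the variables in turn.

*The variables $(s,z)$.* The average of $\tilde\chi+\partial_\ell\Theta(d,\tilde\ell)E_i$ is $\Theta(d,\tilde\ell)+\partial_\ell\Theta(d,\tilde\ell)(\ell-\tilde\ell)$. Its gradient is

$$\partial_d\Theta\,\nabla d+\partial_\ell\Theta\,\nabla\ell+(\ell-\tilde\ell)\big(\partial_d\partial_\ell\Theta\,\nabla d+\partial_\ell^2\Theta\,\nabla\tilde\ell\big),$$

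with the derivatives of $\Theta$ evaluated at $(d,\tilde\ell)$. This differs from $\nabla\chi$ by $\mathcal O(\mu)$. The average of the second line of (6) has gradient $\mathcal O(\eta)$. Therefore

$$\nabla_{(s,z)}f=\nabla\Phi+\mathcal O(m\mu+\eta)=\nabla\Phi+\mathcal O(\eta).$$

For small $\eta$, Lemma 8 gives $s\ge m+1$ and $\tilde\chi\ge\chi\ge1/4$.

In particular $\langle u,y\rangle\ge1/4$, so $\sum_ic_i(y)\ge1/8$. If $|\theta_i|<2N$, then (5) gives $|c_i(y)|\le3N/\sigma\le1/(16N)$. The remaining coefficients thus sum to at least $1/16$. Since $\sum_ic_i(y)^2\le k^{-2}$, there are at least $k^2/256$ of them, and each has $\varphi_i=\pi/2$. Hence $\Psi$ is supported on large sets, and $\|A\Psi\|=1$.

*The variable $w$.* We have

$$\nabla_wf=(\|w\|-1)_+\frac w{\|w\|}-\alpha\,D\tau(w)A\Psi,\qquad\alpha=\eta\tilde\chi\big(1+4\eta\psi'(4q-2)\tau(t)\big).$$

For small $\eta$, we have $\alpha\in[\eta/8,2\eta]$. The bound $\|\nabla_wf\|<\eta^3$ first gives $\|w\|\le2$, so $D\tau(w)$ is the identity. It then gives $\|w\|>1$ and $\big\|w/\|w\|-A\Psi\big\|\le16\eta^2$. Thus $q\ge3/4$ and $\psi(4q-2)=1$.

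*The variable $t$.* The next stage, if there is one, contributes $\psi'(t)(\bar\Phi(x_{l+1})-C_1m)\le0$ to $\partial_tf$. Since $t<1$,

$$\partial_tf\le-t_--\eta^2\tilde\chi\,\tau'(t)\le-\eta^2/4 .$$

This contradicts $\|\nabla f(x)\|<\eta^3$.

3\. Let $x\in W(l,S,I)\in\mathcal W$. The summands after the $l$-th have zero gradient, because $\psi(0)=\psi'(0)=0$ and $0\in\Omega$. The earlier blocks are unrestricted. The gradient of $\frac12\operatorname{dist}(x_l,\Omega)^2$ lies in $W$, and $D\tau(z)g_i\in Z_{S\cup\{i\}}$. It remains to treat the terms of (6) supported in $\mathcal T$.

*The $z$-gradient.* Lemma 7 gives $y\in V_S$ and $\nabla_zd\in Z_S$. By the definition of $\sigma$, the vector $\nabla_z\tilde\ell$ equals $\nabla_z\langle g,y\rangle$ with $g$ held fixed at

$$g=\sum_j\omega_j^23^{j/2}\big(u+\nabla\beta(3^{j/2}y/\mu)\big).$$

Lemma 6 gives $g\in V_S$, so $\nabla_z\tilde\ell\in Z_S$. By (5), $\nabla_z\theta_j\in Z_{S\cup\{j\}}$ for every $j$.

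For $j\notin S$ we have $c_j(y)=0$, hence $|\theta_j|<1$, $\tau'(\theta_j)=1$, and $\varphi_j$ vanishes near $(s,z)$. Therefore every $\nabla_z\varphi_j$ lies in $Z_S$. Also, modulo $Z_S$,

$$\frac kN\sum_j\nabla_z\tau(\theta_j)\equiv\frac kN\sum_j\nabla_z\theta_j=a\nabla_z\ell-\nabla_z\tilde\ell\equiv a\nabla_z\ell .$$

The term $\nabla_z\ell$ thus cancels in $\nabla_zE_i$, and $\nabla_zE_i\in Z_{S\cup\{i\}}$. We conclude that $\nabla_z\Phi_i\in Z_{S\cup\{i\}}$.

*The $w$- and $t$-gradients.* For each $T$, at most $B$ of the coordinates $w_{T,j}$ are nonzero. The Cauchy–Schwarz inequality gives

$$q\le\|A^\top\tau(w)\|\le3\sqrt{B/B'}=1/2.$$

So $\psi(4q-2)\tau(t)$ has zero value and zero gradient. Finally, $\Psi_T=0$ unless $T\subset S$. Hence $D\tau(w)A_i\Psi$ uses only the coordinates allowed in $W^{(i)}$. ■

### 4.4 From Subspaces to Arbitrary Algorithms

Item 3 of Lemma 9 controls queries that lie exactly in $W$. The next lemma, proved in the appendix, extends this control to a neighborhood of $W$.

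**Lemma 10** *Let $\mathcal W$ be a finite family of subspaces of a Euclidean space, closed under intersection. Let $W\mapsto W^+$ assign to each member a subspace $W^+\supset W$, preserving inclusions. Let $\phi$ be $\Lambda$-smooth with $\nabla\phi(W)\subset W^+$ for all $W\in\mathcal W$. For every $\epsilon'>0$, there are $\delta'\in(0,1)$ and a $2\Lambda$-smooth function $\tilde\phi$ such that $|\tilde\phi-\phi|\le\epsilon'$, $\|\nabla\tilde\phi-\nabla\phi\|\le\epsilon'$, and*

$$\tilde\phi(x)=\tilde\phi(P_{W^+}x)\qquad\text{whenever }W\in\mathcal W\text{ and }\operatorname{dist}(x,W)<\delta'.$$

**Proof** [Proof of Theorem 5] *Embedding.* Apply Lemma 10 to each $f_i-\frac12\|\cdot\|^2$, with $W^+=W^{(i)}$ and $\epsilon'=\eta^3/2$. We obtain functions $\tilde\phi_i$ with bounded gradients, and a common $\delta'$. Let $n_0$ be the dimension of their domain, and let $U:\mathbb R^{n_0}\to\mathbb R^n$ be a uniformly random linear isometry. For $x\in\mathbb R^n$, put

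$$f_i^U(x)=\tfrac12\|x\|^2+\big(1-\psi(\|x\|/\varrho-1)\big)\tilde\phi_i(U^\top x),\qquad f^U=\frac1N\sum_if_i^U .$$

The gradient of the second term is bounded independently of $\varrho\ge1$, $n$ and $U$. The terms that the cutoff adds to the Hessian tend to zero as $\varrho\to\infty$. By Lemma 9, we can therefore fix $\varrho$, independently of $n$ and $U$, so that:

- each $f_i^U$ is $\Lambda$-smooth, with $\Lambda=Ckm^2$;
- $f^U(0)-\inf f^U\le CmR$;
- $\|\nabla f^U(x)\|\ge\eta^3/2$ if $\|x\|\ge\varrho$, or if the coordinate $t_R$ of $U^\top x$ is less than $1$.

*An ideal oracle.* Fix the random choices of the algorithm. Run it against an oracle that maintains a subspace $W$, and stop it if it is about to exceed its budget of calls, passes or buffer. At the start of pass $l$, the oracle enlarges $W$ to $W(l,\emptyset,\emptyset)$. At a call $(i,x)$, it replaces $W$ by $W^{(i)}$. It then answers as for $f_i^U$, but with $\tilde\phi_i\circ P_W$ in place of $\tilde\phi_i$.

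We claim that $W$ always belongs to $\mathcal W$. Fix a pass and a large set $T$. No pair $(T,j)$ is added before the first time $t^*$ at which every member of $T$ has been called in this pass. From then on, such a pair is added only by a call to some $i\in T_j$. This index is called both at a time $\le t^*$ and at a time $\ge t^*$, so it is open at $t^*$. There are at most $B$ such indexes, and each belongs to at most one $T_j$. This proves the claim.

*Comparison with the true oracle.* The ideal answers depend on $U$ only through its restriction to $W$. Each enlargement of $W$ is determined by the earlier answers. Condition on the past, including the restriction of $U$ to the current $W$. By induction and rotation invariance, the restriction of $U$ to $W^\perp$ is then a uniformly random isometry into $(UW)^\perp$. If the next query or the output is a point $x$ with $\|x\|\le2\varrho$, it follows that

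$$\mathbb E\big[\operatorname{dist}(U^\top x,W)^2\mid\text{past}\big]\le\frac{4\varrho^2n_0}{n-n_0}.$$

There are at most $Q+1$ such points. For large $n$, Markov's inequality and a union bound show that all these distances are less than $\delta'$ with probability at least $3/4$.

On this event, the ideal and the true answers coincide. This follows from Lemma 10 when $\|x\|\le2\varrho$, and from the cutoff otherwise. Every $W\in\mathcal W$ is contained in $\{t_R=0\}$, so the output satisfies $\|\nabla f^U(\hat x)\|\ge\eta^3/2$. By Fubini's theorem, for some fixed $U$ this holds with probability at least $3/4$ over the choices of the algorithm.

*Scaling.* Let $\xi=8\epsilon\Lambda/(L\eta^3)$, and define

$$G(x)=\frac L4\|x\|^2,\qquad h_i(x)=G(x)-\frac{L\xi^2}{2\Lambda}f_i^U(x/\xi).$$

Each $h_i$ is convex and $L$-smooth, and a call to $h_i$ is equivalent to a call to $f_i^U$. The gradient bound $\eta^3/2$ becomes $2\epsilon$ for $F=G-H$. Finally,

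$$F(0)-\inf F\le\frac{L\xi^2}{2\Lambda}\,CmR=\mathcal O\Big(\frac{\epsilon^2km^3R}L\Big),$$

which is at most $\Delta$ when $c$ is small enough. ■

## 5. Applications to Storage, Sampling Strategies, and Sample Reuse

The statements of this section concern dimension-free guarantees in the regime $L\Delta/\epsilon^2\ge N^{1/2}$. Each pass is counted as $N$ components read.

**Storage needed for the optimal rate.** Suppose that a multi-pass method reads $\mathcal O(N^{1/2}L\Delta/\epsilon^2)$ components. Theorem 5 then forces $B=\Omega(N/\log^{18}N)$. More generally, for a fixed $\alpha\in(0,1/6]$, the coefficient $N^{2/3-\alpha}$ is attainable with a buffer of size $N^{6\alpha}$. Up to logarithms, no smaller buffer suffices. A table of gradients cannot replace the buffer, since Theorem 5 allows every past answer to be stored.

**Sampling with and without replacement.** Consider any sampling rule under which, in each epoch, at most $B-1$ indexes are drawn more than once. If the drawn components are processed one at a time, an epoch is a pass with buffer $B$. The optimal rate therefore requires epochs in which nearly linearly many indexes are repeated. Sampling with replacement produces such repetitions, and in the worst case they cannot be dispensed with.

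**Reuse of minibatches.** Suppose that each epoch is split into disjoint minibatches of size $B\le c_0N$, and that any finite first-order procedure is run on each of them. Data echoing and inexact minibatch-prox on shuffled data are of this kind. So is federated training in which each of $N$ clients joins one cohort of size $B$ per epoch. However much work is done within a minibatch or cohort, $\Omega\big(L\Delta/(N^{1/3}B^{1/6}\epsilon^2\log^3N)\big)$ epochs are needed.

## 6. Conclusion

With a buffer of $B\le c_0N$ components, the optimal number of components read to solve a large-sum DC program is $\widetilde\Theta(N+N^{2/3}B^{-1/6}/\epsilon^2)$. DCA-Replay attains this bound and keeps the convergence properties of stochastic DCA. Neither the choice of the order, nor stored gradients, nor additional work on the buffer improves the exponents.

The result has limits. The two bounds differ by a factor $\log^3N$, and the lower bound does not cover $c_0N<B<N$. The hard instances have a very large dimension, so the theorem says nothing about a prescribed small dimension. Storage is counted in components accessed through a first-order oracle. Algorithms that compress an explicit description of the data are outside this model.

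## Appendix

**Proof** [Proof of Lemma 3] We have $e^0=0$. For $t\ge1$, let $\xi^t=e^t-e^{t^-}$ and $j=j(t)$. Condition on $i_1,\dots,i_{p_t}$ and on $I_1,\dots,I_{t-1}$. This fixes $x^t$, $x^{t^-}$ and all the vectors $D_i$, whose norms are at most $L\|x^t-x^{t^-}\|$.

The first average in Algorithm 1 is unbiased for the mean of $D_i$ over the unread indexes. Its variance is at most $\max_i\|D_i\|^2/b_j$. The second average is independent of it. For $t\ge2$, it estimates the mean over the read indexes with mean squared error at most $\max_i\|D_i\|^2/\max\{1,q_j\}$. This also covers the case $q_j=0$. For $t=1$, its weight is zero. Since $\max\{1,q_j\}\ge(p_M/N)^2b_j/2$,

$$\mathbb E\|\xi^t\|^2\le\frac{3L^2}{b_j}\mathbb E\|x^t-x^{t^-}\|^2\le\frac{3L^22^j}{b_j}\sum_{s=t^-}^{t-1}\mathbb E\|x^{s+1}-x^s\|^2 .$$

Unrolling the recursion writes each error as a sum of terms $\xi^t$, with at most one term for each level $j$. A term $\xi^t$ of level $j$ occurs only in $e^t,\dots,e^{t+2^j-1}$. The intervals $[t^-,t)$ of one level are disjoint. Minkowski's inequality over the levels gives

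$$\Big(\sum_{t<M'}\mathbb E\|e^t\|^2\Big)^{1/2}\le L\sum_{j<J}2^j\sqrt{\frac3{b_j}}\ \Big(\sum_{t<M'}\mathbb E\|x^{t+1}-x^t\|^2\Big)^{1/2}.$$

The sum over $j$ is at most $\kappa^{-1}\sqrt{3/1400}\,/(2^{1/4}-1)\le1/(4\kappa)$. ■

**Proof** [Proof of Lemma 7] Fix $(s_0,z_0)\in\mathcal T$ and a minimizer $y_0$, and put $\sigma_0=\sigma(s_0)\ge1$. For $v\perp y_0$, let

$$y_v=\frac{y_0+v/\sigma_0}{(1+\|v\|^2/\sigma_0^2)^{1/2}},\qquad\Gamma(s,v)=\Gamma_s(y_v).$$

For $s$ near $s_0$, the exponents $p=3^j$ that occur lie in $[\sigma_0^2/9,9\sigma_0^2]$.

*Bounds in the chart.* For $v$ in the complexification of $y_0^\perp$,

$$\|(y_0+v/\sigma_0)^{\otimes p}\|=(1+\|v\|^2/\sigma_0^2)^{p/2}\le\exp(9\|v\|^2/2).$$

Cauchy's estimates along lines, followed by polarization, bound the derivatives of this polynomial up to order four by absolute constants on $\|v\|\le1$. The scalar factor $(1+\|v\|^2/\sigma_0^2)^{-p/2}$ obeys similar bounds by direct differentiation. Hence so does $\Gamma(s,v)$. Moreover,

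$$\|D_v\Gamma(s_0,0)h\|^2=\frac{\sum_j\omega_j(s_0)^23^j}{\sigma_0^2}\|h\|^2,$$

and the fraction lies in $[1,3]$.

*Uniqueness.* Let $(s,z)$ be near $(s_0,z_0)$, and let $y$ be any minimizer for $(s,z)$. Then $\|\Gamma_s(y)-\Gamma_s(y_0)\|<2\delta$, that is,

$$\sum_j\omega_j(s)^2\langle y,y_0\rangle^{3^j}>1-2\delta^2.$$

The exponents are odd, so $\langle y,y_0\rangle>0$ and $y=y_v$ for some $v$. Bernoulli's inequality gives

$$1+\|v\|^2\le(1+\|v\|^2/\sigma_0^2)^{\sigma_0^2}=\langle y,y_0\rangle^{-2\sigma_0^2}\le(1-2\delta^2)^{-18}.$$

Thus $\|v\|\le C\delta$. For small absolute $\delta$, the Hessian $\mathcal H$ of $v\mapsto\frac12\|z-\Gamma(s,v)\|^2$ has eigenvalues in $[1/2,4]$ on this ball. The minimizer is therefore unique.

*Items 1 and 2.* By the implicit function theorem, $v(s,z)$ is smooth, with first and second derivatives $\mathcal O(1)$. The derivatives of $v\mapsto y_v$ are $\mathcal O(1/\sigma_0)$, which proves item 1. At $(s_0,z_0)$, optimality makes $z-\Gamma$ orthogonal to the range of $D_v\Gamma$. Differentiating the optimality condition gives

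$$\nabla_zd=2(z-\Gamma),\qquad\nabla_z\langle g,y\rangle=D_v\Gamma\,h,\qquad h=\sigma_0^{-1}\mathcal H^{-1}\big(g-\langle g,y_0\rangle y_0\big).$$

Item 2 follows.

*Item 3.* Let $O$ be the reflection of $V$ that fixes $V_S$ and negates $V_S^\perp$. It acts orthogonally on $Z$, fixes $Z_S$, and commutes with $\Gamma_s$. By uniqueness, $y(s,Oz)=Oy(s,z)$. So $z_0\in Z_S$ implies $y_0\in V_S$, and hence $\nabla_zd\in Z_S$.

If $g\in V_S$, the function $\langle g,y(s,\cdot)\rangle$ is invariant under $O$. Its gradient at $z_0$ is then fixed by $O$, which means $D_v\Gamma\,h=D_v\Gamma\,Oh$. As $D_v\Gamma$ is injective, $h\in V_S$. The vector $D_v\Gamma\,h$ is a combination of tensor products of $y_0$ and $h$, so it lies in $Z_S$. ■

**Proof** [Proof of Lemma 8] Let $\nu=d+\ell_-^4$. Call the set $\{0<\chi<1\}$, on which $\delta^2/4<\nu<\delta^2/2$, the shell. Outside the shell, $\nabla\chi=0$. On the shell, $\|z\|<2$ and

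$$\nabla_z\Phi=z-u+\xi\nabla_z\nu,\qquad\xi=\frac{8\gamma\lambda(s)}{\delta^2}\psi'\Big(\frac{4\nu}{\delta^2}-1\Big)\ge0 .$$

If $\ell<0$ on the shell, then $\langle u,y\rangle\in[1/4,1/2]$, and Lemma 7 gives $\|\nabla_z\ell\|\ge1/5$. By orthogonality,

$$\|\nabla_z\nu\|^2=4d+16\,\ell_-^6\|\nabla_z\ell\|^2,$$

which is bounded below on the shell by a positive absolute constant. Also $|\partial_s\nu|\le C$ there.

*Case $0\le s\le m+1$.* Outside the shell, $\partial_s\Phi=\pm\gamma$. On the shell, suppose that $\|\nabla\Phi\|\le1$. The $z$-gradient gives $\xi\|\nabla_z\nu\|\le4$, so $\xi\le C$ with $C$ independent of $\gamma$. Since

$$\partial_s\Phi=\gamma(1-2\chi)+\xi\,\partial_s\nu,$$

we get $|1-2\chi|\le C/\gamma$. For large $\gamma$, this forces $\chi\in[1/4,3/4]$. On that range the factor $\psi'$ is bounded below, so $\xi\ge\gamma/C$. This is a contradiction for a large absolute $\gamma$.

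*Case $s\ge m+1$ and $\chi<1/4$.* Here $\chi$ does not depend on $s$, so

$$\partial_s\Phi=s-m-1+\gamma\lambda'(s)(1-2\chi)\ge1 .$$

*Case $s\le0$.* If $\chi=1$, then $\partial_s\Phi=s-\gamma\lambda'(s)\le-1$.

If $\chi=0$, then $\nabla_z\Phi=z-D\tau(z)u$. This has norm at least $1$ when $\|z\|\ge2$, and it equals $z-u$ otherwise. In the latter case $\|z-u\|\ge\delta/2$, since a closer point would have $d<\delta^2/4$, $\ell>0$ and $\chi=1$.

On the shell, let $z'$ be the component of $z$ in $V$, so that $y=z'/\|z'\|$. Put $\alpha=\langle u,y\rangle\ge1/4$ and $u_\perp=u-\alpha y$. Then

$$\nabla_z\nu=2(z-y)-4\ell_-^3u_\perp/\|z'\|,\qquad z-y\perp u_\perp .$$

The vector $h=z-y-u_\perp$ has norm at most $2$ and satisfies $\langle\nabla_z\nu,h\rangle\ge0$. Therefore

$$\langle\nabla_z\Phi,h\rangle\ge\langle z-u,h\rangle=d+(1-\alpha)(\|z'\|+\alpha)\ge d+1-\alpha .$$

If $\ell\ge0$, then $d>\delta^2/4$. If $\ell<0$, then $1-\alpha>1/2$. In both cases $\|\nabla_z\Phi\|\ge\delta^2/8$, and the lemma holds with $c_*=\delta^2/8$. ■

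**Proof** [Proof of Lemma 10] We treat the members of $\mathcal W$ one at a time, in order of nondecreasing dimension, and modify $\phi$ at each step. Two properties are maintained:

- $\nabla\phi(W')\subset W'^+$ for all $W'\in\mathcal W$;
- $\phi=\phi\circ P_{W'^+}$ within some distance $\delta'>0$ of every treated $W'$.

Let $W$ be the next member, and let $\Lambda'$ be the current smoothness constant. Put $P=P_{W^+}$, $e=\phi\circ P-\phi$ and $\varrho(x)=\operatorname{dist}(x,W)$. Both $e$ and $\nabla e$ vanish on $W$, so $|e|\le\Lambda'\varrho^2$ and $\|\nabla e\|\le2\Lambda'\varrho$. For small $\iota,\varrho_0\in(0,1)$, replace $\phi$ by $\phi+\zeta e$, where

$$\zeta=\psi\big(\iota\log(\varrho_0/\varrho)\big).$$

The function $\zeta$ equals $1$ for $\varrho\le\varrho_0\exp(-1/\iota)$ and $0$ for $\varrho\ge\varrho_0$. It satisfies $\|\nabla\zeta\|\le C\iota/\varrho$ and $\|\nabla^2\zeta\|\le C\iota/\varrho^2$. The new Hessian is therefore

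$$(1-\zeta)\nabla^2\phi+\zeta\nabla^2(\phi\circ P)+\mathcal O(\iota\Lambda').$$

Values and gradients change by $\mathcal O(\Lambda'\varrho_0)$. There are finitely many steps, so small $\iota$ and $\varrho_0$ give the required bounds. Near $W$, the new function equals $\phi\circ P$. Since $P$ does not increase the distance to $W$, the second property holds for $W$.

It remains to check that nothing is lost for a member $W'$. Suppose first that $W'\supset W$. At $x\in W'$, the new gradient is a linear combination of $\nabla\phi(x)$, $P\nabla\phi(Px)$ and $x-P_Wx$. All three belong to $W'^+$.

Suppose next that $W'\not\supset W$, as is the case for every previously treated member. Then $W''=W\cap W'$ has already been treated. In finite dimension, $\operatorname{dist}(x,W'')$ is bounded by a multiple of $\operatorname{dist}(x,W)+\operatorname{dist}(x,W')$, where the multiple depends only on $W$ and $W'$. For small $\varrho_0$, every $x$ within $\varrho_0$ of both $W$ and $W'$ is thus within $\delta'$ of $W''$, and so is $Px$. Since $W''^+\subset W^+$,

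$$\phi(Px)=\phi(P_{W''^+}x)=\phi(x).$$

Hence $\phi$ is unchanged within distance $\varrho_0$ of $W'$. Both properties persist after decreasing $\delta'$. ■
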